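\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks[2]

\title[The spectral measure of truncated unitary matrices]{Sharp rate and concentration for the spectral measure of truncations of random unitary matrices}
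\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the distance between the empirical spectral measure of a rescaled $m\times m$ truncation of an $n\times n$ Haar unitary matrix and the Petz--R\'effy measure $\mu_\alpha$, where $\alpha=\frac mn$. For all $1\le m<n$, in both the bounded-Lipschitz and the $L^1$-Wasserstein metric, the expected distance is within absolute constant factors of
\[
\frac{1}{\sqrt m}\,\frac{\sqrt{1-\alpha}}{\alpha}\log\frac1{1-\alpha},
\]
and a deviation of size $r$ from the mean has probability at most $2e^{-cm^2r^2}$, with $c$ an absolute constant. As $m\to\infty$, the ratio of the expected distance to this rate approaches a constant depending only on $n-m$, uniformly in $n$. This sharpens a theorem of Meckes and Stewart, which gave the bound $\sqrt{\log(m)/m}$. When $n-m$ is bounded, for instance, the true order is $\log(m)/m$.
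\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be distributed according to Haar measure on the unitary group $\mathbb U(n)$. For $1\le m<n$, let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of its upper-left $m\times m$ block, and write $k=n-m$ and $\alpha=\frac mn$. \.Zyczkowski and Sommers \cite{ZS} showed that the eigenvalues lie in the unit disc $\D$ and have joint density proportional to
\begin{equation}\label{E:density}
\prod_{1\le i<j\le m}|z_i-z_j|^2\prod_{j=1}^m(1-|z_j|^2)^{k-1}.
\end{equation}
Petz and R\'effy \cite{PR} found the limit of the rescaled spectral measure
\[
\hat\mu_m=\frac1m\sum_{j=1}^m\delta_{\lambda_j/\sqrt\alpha}
\]
when $\frac mn$ converges in $(0,1)$. It is the measure $\mu_\alpha$ on $\D$ with density $\frac{1-\alpha}{\pi(1-\alpha|z|^2)^2}$. This measure is nearly uniform on the disc for small $\alpha$, and nearly uniform on the circle for $\alpha$ close to $1$.

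Meckes and Stewart \cite{MS1} made the approximation quantitative for all $m$ and $n$. Using the Coulomb transport inequality of Chafa\"i, Hardy and Ma\"ida \cite{CHM}, they obtained
\begin{equation}\label{E:MS}
\P\big[d_{BL}(\hat\mu_m,\mu_\alpha)\ge r\big]\le e^{2-C_\alpha m^2r^2+2m\log m+C_\alpha'm}+\frac e{2\pi}\sqrt{\frac m{1-\alpha}}\,e^{-m},
\end{equation}
where $C_\alpha^{-1}$ and $C'_\alpha$ are of order $\log(e/\alpha)$. For $\alpha$ bounded away from $0$, this bounds the typical distance by a multiple of $\sqrt{\log(m)/m}$. Their later paper \cite{MS2} treats counting functions and individual eigenvalues, for $\alpha$ bounded away from $0$ and $1$.

The logarithm has since been removed in several related models. Prod'homme \cite{Pro} and Jalowy \cite{Jal} proved the rate $m^{-1/2}$ for the Ginibre ensemble. Garc\'ia Arias \cite{GA} proved it, for the expected $L^2$-Wasserstein distance, for random normal matrices with a fixed regular potential and a convex droplet. See \cite{BDG,LY} for hyperuniform processes. For Coulomb gases with a fixed $C^2$ potential, Padilla-Garza \cite{PG} proved a concentration inequality around the thermal equilibrium measure with threshold of order $m^{-1/2}$. Berman \cite{Ber} proved sub-Gaussian bounds for individual linear statistics. Recently Chafa\"i \cite{Cha} and Suzuki \cite{Suz} found the sharp Poincar\'e inequality for symmetric functions of the Ginibre eigenvalues.

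These results suggest the rate $m^{-1/2}$ for truncations with $\alpha$ fixed. They do not describe what happens as $\alpha\to1$, where the density of $\mu_\alpha$ blows up and the potential degenerates to a hard wall. Some change must occur there, since for $U$ itself the distance to the uniform measure on the circle is $O(\sqrt{\log n}/n)$ \cite{MM}. In this paper we determine the size of the distance for every $m$ and $n$. The rate is
\[
\rho_{n,m}=\frac1{\sqrt m}\,\frac{\sqrt{1-\alpha}}{\alpha}\log\frac1{1-\alpha}=\frac{\sqrt{nk}}{m^{3/2}}\log\frac nk ,
\]
which never exceeds $m^{-1/2}$.

\begin{thm}\label{T:main}
There are absolute constants $c,C>0$ with the following property. Let $1\le m<n$, and let $d_{n,m}$ denote either $d_{BL}(\hat\mu_m,\mu_\alpha)$ or $W_1(\hat\mu_m,\mu_\alpha)$, where $\alpha=\frac mn$. Then
\begin{enumerate}
\item[(a)] $\frac3{16}\rho_{n,m}\le\E d_{n,m}\le C\rho_{n,m}$;
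\item[(b)] $\P\big[|d_{n,m}-\E d_{n,m}|\ge r\big]\le2e^{-cm^2r^2}$ for every $r>0$;
\item[(c)] $\P\big[d_{n,m}\ge r\big]\ge ce^{-Cm^2r^2}$ for $0<r\le c$.
\end{enumerate}
\end{thm}

In particular, \eqref{E:MS} can be replaced by
\[
\P\big[W_1(\hat\mu_m,\mu_\alpha)\ge C\rho_{n,m}+r\big]\le2e^{-cm^2r^2}.
\]
Up to absolute constants, the threshold here is optimal by (a), and the exponent is optimal for $\rho_{n,m}\le r\le c$ by (c).

The expected distance also has exact first-order asymptotics. The concentration is strong enough to transfer them to nearly all truncations of $U$ at once.

\begin{thm}\label{T:limit}
There are positive constants $\gamma_1,\gamma_2,\dots$, converging to a limit $\gamma_\infty\in(0,\infty)$, such that for either choice of metric,
\begin{equation}\label{E:limit}
\lim_{m\to\infty}\ \sup_{n>m}\left|\frac{\E d_{n,m}}{\rho_{n,m}}-\gamma_{n-m}\right|=0 .
\end{equation}
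Moreover, if $m_n<n$ are integers with $\frac{m_n}{\log n}\to\infty$, then with probability one,
\[
\max_{m_n\le m<n}\left|\frac{d_{n,m}}{\rho_{n,m}}-\gamma_{n-m}\right|\xrightarrow{n\to\infty}0 .
\]
\end{thm}

The constants are the same for both metrics. They are given by \eqref{E:gamma} below, as transport costs per unit volume of infinite determinantal processes; we do not have closed forms for them. In the three natural regimes, with $m\to\infty$, the theorem reads as follows.

\begin{enumerate}
\item $m=o(n)$: Here $\E d_{n,m}\sim\gamma_\infty m^{-1/2}$. The factors of $\log m$ and $\log\frac nm$ that come from \eqref{E:MS} are both absent.

\item $\frac mn$ is bounded away from $0$ and $1$: The order is again $m^{-1/2}$. The leading coefficient is $\gamma_\infty\frac{\sqrt{1-\alpha}}\alpha\log\frac1{1-\alpha}$, so its dependence on $\alpha$ is explicit.

\item $\frac mn\to1$: Now $\E d_{n,m}\sim\gamma_k\frac{\sqrt k}n\log\frac nk$, which is $o(m^{-1/2})$. For fixed $k$ the order is $\frac{\log n}n$. This is the square of the bound from \eqref{E:MS}, but it is of larger order than the distance for $U$ itself.
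\end{enumerate}

Part (b) of Theorem \ref{T:main} is a special case of the following inequality.

\begin{thm}\label{T:conc}
Let $1\le m<n$. Suppose that $F:\D^m\to\R$ is invariant under permutations of the coordinates and under the rotations ${\bf z}\mapsto e^{i\phi}{\bf z}$, and that $|F({\bf z})-F({\bf w})|\le\sum_j|z_j-w_j|$. Then $F=F(\lambda_1,\dots,\lambda_m)$ satisfies
\[
\P\big[|F-\E F|\ge r\big]\le2e^{-cr^2/\alpha}
\]
for every $r>0$, where $c>0$ is an absolute constant.
\end{thm}

\noindent{\bf Definitions and notation.} The letters $c,C$ denote positive absolute constants whose values may change. We write $\mu(f)=\int f\,d\mu$ and $B_r=\{|z|<r\}$. Integrals with no measure indicated, or with $dz$, are with respect to Lebesgue measure. Let $\Lip$ be the set of real $1$-Lipschitz functions on $\C$. Then $W_1(\mu,\mu')$ is the supremum of $(\mu-\mu')(f)$ over $f\in\Lip$, and $d_{BL}(\mu,\mu')$ is the supremum over those $f\in\Lip$ with $|f|\le1$.

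The proofs use the unscaled eigenvalues. Put
\[
a=\sqrt\alpha,\qquad \sigma(z)=1-|z|^2,\qquad \ell(z)=\frac{\sigma(z)}{\sqrt k},\qquad R=\int_{B_a}\frac{dz}{\pi\ell(z)}=\sqrt k\log\frac nk .
\]
Let $\Xi=\sum_j\delta_{\lambda_j}$, and let $\nu$ be the measure on $B_a$ with density $\frac1{\pi\ell^2}$, which has mass $m$. Thus $\ell(z)$ is the typical spacing near $z$. For any point process $X$ we write $X^\circ=X-\E X$. Rescaling gives $R=am\rho_{n,m}$ and
\begin{align*}
Y_W&:=am\,W_1(\hat\mu_m,\mu_\alpha)=\sup\{(\Xi-\nu)(f):f\in\Lip\},\\
Y_{BL}&:=am\,d_{BL}(\hat\mu_m,\mu_\alpha)=\sup\{(\Xi-\nu)(f):f\in\Lip,\ |f|\le a\}.
\end{align*}
We will use the elementary bounds
\begin{equation}\label{E:elem}
\alpha k\ge\tfrac12\min\{m,k\},\qquad R\ge\alpha\sqrt k,\qquad \frac Ra\ge c\min\{\sqrt m,\log n\}.
\end{equation}
The third follows from the first two unless $k\le\min\{m,\sqrt n\}$, and in that case $R\ge\frac12\log n$. In particular, $R/a\ge c\log(2m)$.

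We recall some standard consequences of \eqref{E:density}; see \cite[Chapter 4]{HKPV}. The process $\Xi$ is determinantal on $\D$ with kernel
\begin{equation}\label{E:kernel}
K(z,w)=\frac k\pi\big(\sigma(z)\sigma(w)\big)^{\frac{k-1}2}\sum_{j=0}^{m-1}\binom{k+j}j(z\bar w)^j .
\end{equation}
Let $p_0,\dots,p_{m-1}$ be the first $m$ normalized monomials in $L^2(\D,\sigma^{k-1})$, and let $\Pi$ be the orthogonal projection onto their span. For bounded $f:\D\to\C$,
\begin{equation}\label{E:var}
\E|\Xi^\circ(f)|^2=\sum_{j=0}^{m-1}\|(I-\Pi)(fp_j)\|^2 .
\end{equation}
By Kostlan's argument, the set $\{|\lambda_j|^2\}$ is distributed as $\{\beta_1,\dots,\beta_m\}$, where the $\beta_j\sim\mathrm{Beta}(j,k)$ are independent.

Finally, we need H\"ormander's $L^2$ estimate \cite{Hor}. For weights that are not smooth, see \cite{Dem} and \cite[Appendix]{Blo}.

\begin{lemma}\label{L:hor}
Let $\psi$ be a continuous function on $\D^d$ with $i\partial\bar\partial\psi\ge\sum_jh_j\,i\,dz_j\wedge d\bar z_j$ in the sense of distributions, where the $h_j$ are positive and continuous. Let $u\in L^2(e^{-\psi})\cap H^1_{loc}$. Then the squared distance in $L^2(e^{-\psi})$ from $u$ to the holomorphic functions is at most $\int\sum_jh_j^{-1}|\bar\partial_ju|^2e^{-\psi}$.
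\end{lemma}

\section{Proofs of the Main Results}

We first prove Theorem \ref{T:conc}, after two lemmas on the moduli of the eigenvalues. The negative binomial formula for the intensity behind the first lemma appears in \cite{MS2}.

\begin{lemma}\label{L:mean}
We have $K(z,z)=\frac{q(z)}{\pi\ell(z)^2}$, where $q(z)=\P[\mathrm{Bin}(n,\sigma(z))>k]$. Moreover, $K(z,z)\le\frac1{\pi\ell(a)^2}$ on $\D$, and
\begin{equation}\label{E:bias}
\int\big||z|-a\big|\,d|\E\Xi-\nu|\le a,\qquad \sup_{f\in\Lip}|(\E\Xi-\nu)(f)|\le a .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{E:kernel}, $q=\sum_{j<m}\binom{k+j}j\sigma^{k+1}(1-\sigma)^j$. In independent trials with success probability $\sigma$, this is the probability that the $(k+1)$st success occurs among the first $n$ trials. Markov's inequality for the second factorial moment gives $q\le n^2\sigma^2/k^2=\ell^2/\ell(a)^2$.

The signed measure $\E\Xi-\nu$ has mass zero, and since $q\le1$ its density has the sign of $|z|-a$. The integral in \eqref{E:bias} is therefore at most
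\[
\frac1a\int(|z|^2-\alpha)\,d(\E\Xi-\nu)=\frac{\nu(\sigma)-\E\Xi(\sigma)}a=\frac ka\Big(\log\frac nk-\sum_{j=1}^m\frac1{k+j}\Big)\le\frac ka\Big(\frac1k-\frac1n\Big)=a .
\]
By rotation invariance, $\E\Xi-\nu$ annihilates the function $f(az/|z|)$. This gives the second bound.
\end{proof}

\begin{lemma}\label{L:radial}
Let $S=\sum_j\sigma(\lambda_j)^{5/4}$ and $T=\sum_j\sigma(\lambda_j)^{3/4}$. Then $\E S\le8\alpha k$, and for all $t\in\R$,
\[
\E e^{t(S-\E S)}\le e^{C\alpha t^2},\qquad \E e^{t(T-\E T)}\le e^{C\alpha t^2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L:mean} and \eqref{E:elem}, $\E S\le\min\{m,4k\}\le8\alpha k$.

Fix $j$ and let $N=j+k$. Then $\sqrt{1-\beta_j}$ is distributed as the norm $y$ of the first $k$ coordinates of a uniform point on the unit sphere of $\C^N$. The function $y$ is $1$-Lipschitz, and $\E y\le\sqrt{k/N}$. The sphere satisfies the logarithmic Sobolev inequality $\Ent(u^2)\le\frac2N\E|\nabla u|^2$. This implies Herbst's bound $\E e^{s(y-\E y)}\le e^{s^2/2N}$, and also the inequality $\E e^{u-\E u}\le\E e^{|\nabla u|^2/N}$ of Bobkov and G\"otze \cite{BG}. For $u=ty^{3/2}$ or $u=ty^{5/2}$ we have $|\nabla u|^2\le7t^2y$, so
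\[
\log\E e^{u-\E u}\le\frac{7t^2}N\min\Big\{1,\ \sqrt{\frac kN}+\frac{7t^2}{2N^2}\Big\}.
\]
We sum over $k<N\le n$. If $m\le k$, the first bound gives $7t^2m/k\le14\alpha t^2$. If $m>k$, then $\alpha>\frac12$. In this case the terms with $N\le|t|$ contribute at most $t^2$, because $|u-\E u|\le|t|$. The remaining terms contribute at most $Ct^2$ by the second bound.
\end{proof}

The proof of Theorem \ref{T:conc} applies Lemma \ref{L:hor} to a multiple of the Vandermonde determinant, as in \cite{Cha,Suz}. The use of rotation invariance to identify the holomorphic projection goes back to Berndtsson \cite{Bern}, and the use of infimum convolutions to Maurey \cite{Mau}. The difficulty here is that the weight in \eqref{E:density} has too little curvature when $k$ is small, and none when $k=1$. We supply the missing curvature by tilting the law by a multiple of $T$. Lemma \ref{L:radial} shows that the cost of this tilt is affordable.

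\begin{proof}[Proof of Theorem \ref{T:conc}]
We regard $\P$ as the measure \eqref{E:density} on $\D^m$, and $S,T$ as functions there. Fix $t\ge1$ and put
\[
b=k-1+45t,\qquad \theta=\frac{4t}b<\frac1{10},\qquad \omega=\sum_j\sigma(z_j)^{-5/4}\,i\,dz_j\wedge d\bar z_j .
\]
The function $\eta=\theta\sigma^{5/4}$ is $\frac14$-Lipschitz on $\D$. Define
\[
G({\bf z})=\inf_{{\bf w}\in\D^m}\Big\{F({\bf w})+\sum_j\frac{|z_j-w_j|^2}{\eta(w_j)}\Big\},
\]
which has the same invariances as $F$. If $|z_j-w_j|>\eta(w_j)$, then replacing $w_j$ by $z_j$ lowers the expression in braces. We may thus restrict to ${\bf w}$ with $|z_j-w_j|\le\eta(w_j)$ for all $j$. For these, $\frac45\eta(z_j)\le\eta(w_j)\le\frac43\eta(z_j)$, and so the infimum is attained. We claim that
\begin{equation}\label{E:G}
F-\theta S\le G\le F,\qquad i\partial\bar\partial G\le\frac2\theta\,\omega,\qquad |\bar\partial_jG|\le1\ \text{ a.e.}
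\end{equation}
The first statement follows from $x-x^2/\eta\le\eta/4$. For ${\bf z}$ near a given ${\bf z}^0$, the infimum may be taken over the fixed set where $\eta(w_j)\ge\frac34\eta(z_j^0)$ for all $j$. Hence $G-\frac43\sum_j|z_j|^2/\eta(z^0_j)$ is concave near ${\bf z}^0$. This gives the second statement and shows that $G$ is locally Lipschitz. At a point of differentiability, $\bar\partial_jG=(z_j-w_j)/\eta(w_j)$ for a minimizer ${\bf w}$, which gives the third.

Define probability measures $d\Q\propto e^{240tT}d\P$ and $d\Q_s\propto e^{sG}d\Q$ for $0\le s\le t$. With $\Delta=\prod_{i<j}(z_i-z_j)$, the density of $\Q_s$ is proportional to $|\Delta|^2e^{-\psi}$, where
\[
\psi=-(k-1)\sum_j\log\sigma(z_j)-240tT-sG .
\]
In one variable,
\[
-\partial\bar\partial\log\sigma=\sigma^{-2}\ge\sigma^{-5/4},\qquad -\partial\bar\partial\sigma^{3/4}=\tfrac34\big(1-\tfrac34|z|^2\big)\sigma^{-5/4}\ge\tfrac3{16}\sigma^{-5/4}.
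\]
Therefore $i\partial\bar\partial\psi\ge(b-2t/\theta)\omega=\frac b2\omega$.

The projection of $L^2(e^{-\psi})$ onto the holomorphic functions commutes with permutations and rotations. The projection of $G\Delta$ is thus antisymmetric and homogeneous of degree $\binom m2$, so it is a constant multiple of $\Delta$. Lemma \ref{L:hor} and \eqref{E:G} now give
\begin{equation}\label{E:varG}
\Var_{\Q_s}(G)\le\frac2b\,\E_{\Q_s}S .
\end{equation}

Let $\Lambda(s)=\log\E_\Q e^{s(G-\E_\Q G)}$, so that $\Lambda''(s)=\Var_{\Q_s}(G)$. Let $M=\max_{[0,t]}\Lambda''$ and $\Theta=\log\E_\Q e^{t\theta S}$. The relative entropy of $\Q_s$ with respect to $\Q$ is $\int_0^sx\Lambda''(x)\,dx\le t^2M/2$. By the variational formula for entropy, $t\theta\,\E_{\Q_s}S\le t^2M/2+\Theta$. Since $t\theta=4t^2/b$, combining this with \eqref{E:varG} gives $t^2M\le t^2M/4+\Theta/2$. It follows that $\Lambda(t)\le t^2M/2\le\Theta$. By \eqref{E:G} we have $F-\E_\Q F\le G-\E_\Q G+\theta S$, so the Cauchy--Schwarz inequality yields
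\begin{equation}\label{E:underQ}
\E_\Q e^{\frac t2(F-\E_\Q F)}\le e^{\Theta}.
\end{equation}
The same holds for $-F$, with the same $\Q$ and $\Theta$.

It remains to return to $\P$. By Lemma \ref{L:radial} and Jensen's inequality, both $\E(d\Q/d\P)^2$ and $\E(d\Q/d\P)^{-1}$ are at most $e^{C\alpha t^2}$. Since $t\theta\le\min\{t,4t^2/k\}$, the same lemma gives
\[
\Theta\le C\alpha t^2+\tfrac12\log\E e^{2t\theta S}\le C\alpha t^2+8\alpha k\,t\theta+C\alpha(t\theta)^2\le C\alpha t^2 .
\]
By \eqref{E:underQ} and Cauchy--Schwarz, $\E e^{\pm\frac t4(F-\E_\Q F)}\le e^{C\alpha t^2}$. Jensen's inequality then gives $|\E F-\E_\Q F|\le C\alpha t$, and hence
\[
\E e^{\pm\frac t4(F-\E F)}\le e^{C\alpha t^2}\qquad\text{for all }t\ge1 .
\]
If $r\ge8C\alpha$, the theorem follows from Markov's inequality with $t=r/(8C\alpha)$. Otherwise $r^2/\alpha\le64C^2$, and the claimed bound exceeds $1$ when $c$ is small enough.
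\end{proof}

We turn to the expected distance. The next lemma is a finite-$n$ counterpart of the $H^1$ variance estimates of Rider and Vir\'ag \cite{RV}.

\begin{lemma}\label{L:H1}
For every Lipschitz $f:\D\to\R$, we have $\Var\Xi(f)\le C\int_\D|\nabla f|^2$.
\end{lemma}

\begin{proof}
For $u\in H^1(\D)$, the squared distance in $L^2(\sigma^{k-1})$ from $u$ to the holomorphic functions is at most $\frac Ck\int|\bar\partial u|^2\sigma^{k+1}$. For $k\ge2$ this is Lemma \ref{L:hor}. For $k=1$, the functions $\partial v$ with $v\in C_c^\infty(\D)$ are dense in the orthogonal complement of the holomorphic functions. The bound then follows from Hardy's inequality:
\[
|\langle u,\partial v\rangle|=|\langle\bar\partial u,v\rangle|\le\|\sigma\bar\partial u\|\,\|v/\sigma\|\le C\|\sigma\bar\partial u\|\,\|\nabla v\|=2C\|\sigma\bar\partial u\|\,\|\partial v\| .
\]

Expand $f$ in a Fourier series in the angular variable. Let $f_-$ consist of the negative modes and half of the zero mode. Then $f_-$ is bounded, $f=f_-+\overline{f_-}$, and $\int|\nabla f_-|^2\le\int|\nabla f|^2$. For $j<m$, the function $f_-p_j$ is orthogonal to all monomials of degree at least $m$, so its holomorphic projection is $\Pi(f_-p_j)$. By \eqref{E:var} and Lemma \ref{L:mean},
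\[
\Var\Xi(f)\le4\E|\Xi^\circ(f_-)|^2\le\frac Ck\int|\bar\partial f_-|^2\sigma^2K(z,z)\,dz\le C\int_\D|\nabla f|^2 .\qedhere
\]
\end{proof}

As is common in matching problems (see, e.g., \cite{AST}), we bound the transport cost by means of an electric field. Let $g(z,w)=\frac1{2\pi}\log\frac{|1-z\bar w|}{|z-w|}$ be the Green function of $\D$, and set $\cE(z)=\Xi^\circ\big(\nabla_zg(z,\cdot)\big)$. Since $|1-z\bar w|\ge|z-w|$ on $\D$,
\begin{equation}\label{E:green}
|\nabla_zg(z,w)|\le\frac C{|z-w|},\qquad|\nabla_w\nabla_zg(z,w)|\le\frac C{|z-w|^2}.
\end{equation}
For a bounded open set $D$, a vector field $V$ and a signed measure $\mu$, define
\[
\cN(D,V)=\sup_{f\in\Lip}\int_D\nabla f\cdot V,\qquad \cD(D,\mu)=\sup\{\mu(f):f\in\Lip,\ f=0\text{ off }D\}.
\]

\begin{lemma}\label{L:field}
We have $\E|\cE(z)|\le C/\ell(z)$ for all $z\in\D$, and
\[
\E Y_W\le\E\cN(B_a,\cE)+CR\,(\log 2m)^{-1/4}.
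\]
\end{lemma}

\begin{proof}
Let $s>0$. Use a smooth cutoff to split $\nabla_zg(z,\cdot)$ into a part supported in $|w-z|<s$ and a part vanishing on $|w-z|<s/2$. By \eqref{E:green}, the second part has Dirichlet integral at most $C/s^2$. Lemma \ref{L:H1} gives
\begin{equation}\label{E:split}
\E|\cE(z)|\le\frac Cs+C\int_{|w-z|<s}\frac{d\E\Xi(w)}{|w-z|}.
\end{equation}
If $s=\ell(z)/4$, then $\ell(w)\ge\ell(z)/2$ in the integral, and the first claim follows from Lemma \ref{L:mean}.

Let $f\in\Lip$ with $f(0)=0$, and let $\tilde f\in\Lip$ be $f$ truncated at the levels $\pm(2a-|z|)_+$. Then $|f-\tilde f|\le2(|z|-a)_+$, so \eqref{E:bias} gives $\E Y_W\le5a+\E\sup_f\Xi^\circ(\tilde f)$. Let $u_f$ be the harmonic function on $\D$ with the same boundary values as $\tilde f$, and let $O=\{a<|z|<\min(2a,1)\}$. Green's formula reads $\tilde f(w)=u_f(w)+\int_\D\nabla\tilde f(z)\cdot\nabla_zg(z,w)\,dz$, and so
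\[
\Xi^\circ(\tilde f)\le\cN(B_a,\cE)+\int_O|\cE|+\Xi^\circ(u_f).
\]

The last term vanishes unless $a>\frac12$. The boundary values of $u_f$ are $1$-Lipschitz, so by Parseval's identity this term is at most $C\big(\sum_{j\ge1}j^{-2}|\Xi^\circ(z^j)|^2\big)^{1/2}$. By \eqref{E:var}, $\E|\Xi^\circ(z^j)|^2\le\min\{j,m\}$. Hence $\E\sup_f\Xi^\circ(u_f)\le Ca\sqrt{\log2m}$.

For the middle term, apply \eqref{E:split} with $s=A\ell(a)$, where $A\ge1$. Note that $\ell(a)=\sqrt k/n\le a$, and that $O$ has area at most $\pi\min\{3\alpha,1-\alpha\}\le C\alpha k/n$. By Lemma \ref{L:mean},
\[
\E\Xi\big(\{|w|>a-s\}\big)\le\frac{C(a+s)s}{\ell(a)^2}+\frac as ,
\]
where the two terms account for $||w|-a|<s$ and $|w|\ge a+s$. Therefore
\[
\E\int_O|\cE|\le\frac{C\alpha\sqrt k}A+Cs\,\E\Xi\big(\{|w|>a-s\}\big)\le C\Big(\frac RA+aA^3\Big).
\]
To finish, take $A=(2R/a)^{1/4}$, which is at least $1$ by \eqref{E:elem}, and use $R/a\ge c\log(2m)$.
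\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Since $\nu$ is rotation invariant, $Y_W$ and $Y_{BL}$ satisfy the hypotheses of Theorem \ref{T:conc}. This proves (b).

By Lemma \ref{L:field}, $\E Y_{BL}\le\E Y_W\le C\int_{B_a}\ell^{-1}+CR\le CR$. For the lower bound in (a), let $f(z)=\min\{a,\min_j|z-\lambda_j|\}$, so that $Y_{BL}\ge\nu(f)$. For $z\in B_a$, the disc of radius $\ell(z)/4$ about $z$ contains at most $\frac14$ eigenvalues on average, by Lemma \ref{L:mean}. Also $\ell(z)/4\le a$, because $\alpha k\ge\frac12$. Thus $\E f(z)\ge\frac3{16}\ell(z)$, and $\E Y_{BL}\ge\frac3{16}\nu(\ell)=\frac3{16}R$.

It suffices to prove (c) for $d_{BL}$. If $m<400$, then $\E d_{BL}\ge c$ by (a) and \eqref{E:elem}, and the claim follows from $d_{BL}\le2$. So assume that $m\ge400$ and $r\le\frac1{128}$, and set
\[
N=\lceil32mr\rceil+96\le\frac m2,\qquad J=\max\{\min(m,k),2N\},\qquad\epsilon=\frac NJ\le\frac12 .
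\]
Let $\tilde\P$ be the law obtained from that of $(\beta_1,\dots,\beta_m)$ by multiplying the first $J$ coordinates by $1-\epsilon$. For $j\le J$, the $j$th coordinate contributes
\[
-j\log(1-\epsilon)-(k-1)\,\E\log\Big(1+\frac{\epsilon\beta_j}{1-\beta_j}\Big)
\]
to the relative entropy $\Ent(\tilde\P|\P)$. If $\epsilon=\frac12$, this is at most $3j\epsilon^2$. Otherwise $k\ge J\ge3$, and the first two moments of $\beta_j/(1-\beta_j)$ are $\frac j{k-1}$ and $\frac{j(j+1)}{(k-1)(k-2)}$. Using $\log(1+x)\ge x-x^2/2$, the contribution is then at most $j\epsilon^2+\frac{j(j+1)}{2(k-2)}\epsilon^2\le3j\epsilon^2$. In both cases, $\Ent(\tilde\P|\P)\le3N^2$.

Let $f(z)=a-\min\{|z|,2a\}$. This is an admissible test function for $Y_{BL}$, and we may view $\Xi(f)$ as a function of the $\beta_j$. We have $\E\beta_j^2\le2\alpha\E\beta_j$ and $\frac J{J+k}\ge\frac\alpha2$, so
\begin{align*}
\tilde\E\Xi(f)-\E\Xi(f)&\ge\frac\epsilon2\sum_{j\le J}\E\big[\sqrt{\beta_j};\,\beta_j\le4\alpha\big]\\
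&\ge\frac\epsilon{4a}\sum_{j\le J}\E\Big[\beta_j-\frac{\beta_j^2}{4\alpha}\Big]\ge\frac\epsilon{8a}\sum_{j\le J}\frac j{j+k}\ge\frac{Na}{32}.
\end{align*}
The variance of $\Xi(f)$ under $\tilde\P$ is at most
\[
\sum_{j=1}^m\Var\sqrt{\beta_j}\le\sum_{j=1}^m\frac{\Var\beta_j}{\E\beta_j}=\sum_{j=1}^m\frac k{(j+k)(j+k+1)}\le\alpha .
\]
Since $\frac N{32}-3\ge mr$, Chebyshev's inequality and \eqref{E:bias} show that the event $\mathcal A=\{(\Xi-\nu)(f)\ge amr\}$ has $\tilde\P(\mathcal A)\ge\frac34$. The entropy inequality $\tilde\P(\mathcal A)\log\frac1{\P(\mathcal A)}\le\Ent(\tilde\P|\P)+\log2$ now gives $\P(\mathcal A)\ge e^{-5N^2}\ge ce^{-Cm^2r^2}$.
\end{proof}

For Theorem \ref{T:limit} we cut $B_a$ into small rectangles. We bound the distance from above by the subadditive functional $\cN$, and from below by the superadditive functional $\cD$. This scheme is familiar from random matching, where the main difficulty is to show that the two bounds agree; see \cite{BB,HW}.

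We begin with the local limits. For $\kappa\in\N\cup\{\infty\}$, let $h(\zeta)=1-2\kappa^{-1/2}\re\zeta$ and $H=\{h>0\}$. Thus $h=1$ and $H=\C$ when $\kappa=\infty$. Let $X$ be the determinantal process on $H$ with kernel
\[
\frac{(h(\zeta)h(\xi))^{(\kappa-1)/2}}{\pi\big(1-(\zeta+\bar\xi)/\sqrt\kappa\big)^{\kappa+1}}\quad(\kappa<\infty),\qquad\qquad\frac1\pi e^{\zeta\bar\xi-|\zeta|^2/2-|\xi|^2/2}\quad(\kappa=\infty).
\]
These are the half-plane form of the process studied by Krishnapur \cite{Kri} and the infinite Ginibre process. The intensity of $X$ is $\frac1{\pi h^2}$.

For $z\in\D\setminus\{0\}$ and $0<\epsilon<\frac12$, define
\[
\tau_z(\zeta)=z+\ell(z)\frac z{|z|}\zeta,\qquad X_z=\tau_z^{-1}\Xi,\qquad \cB_\epsilon=\big\{z:(k/n)^{1-\epsilon}\le\sigma(z)\le(k/n)^\epsilon\big\}.
\]
The annulus $\cB_\epsilon$ lies in $B_a$, and $\int_{\cB_\epsilon}\ell^{-1}=(1-2\epsilon)\pi R$.

\begin{lemma}\label{L:local}
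Fix $\epsilon$, and consider any sequence of triples $(m,n,z)$ with $m\to\infty$, $k\to\kappa$ and $z\in\cB_\epsilon$. Then $\ell(z)/|z|\to0$. Uniformly for $\zeta$ in compact subsets of $H$, we have $\ell(\tau_z\zeta)/\ell(z)\to h(\zeta)$ and $q(\tau_z\zeta)\to1$, and eventually $\tau_z\zeta\in\cB_{\epsilon/2}$. Finally, $X_z\to X$ in distribution on $H$.
\end{lemma}

\begin{proof}
We have $|z|^2\ge1-(1-\alpha)^\epsilon\ge\epsilon\alpha$, so $\ell(z)/|z|\le(k/n)^\epsilon(\epsilon\alpha k)^{-1/2}$. This tends to $0$ by \eqref{E:elem}, whether or not $\kappa$ is finite. Next,
\begin{equation}\label{E:bz}
b_z(\zeta,\xi):=\frac{1-\tau_z\zeta\,\overline{\tau_z\xi}}{\sigma(z)}=1-\frac{|z|}{\sqrt k}(\zeta+\bar\xi)-\frac{\sigma(z)}k\zeta\bar\xi .
\end{equation}
If $\kappa<\infty$ then $|z|\to1$. So in all cases $\ell(\tau_z\zeta)/\ell(z)=b_z(\zeta,\zeta)\to h(\zeta)$, locally uniformly on $\C$. On compact subsets of $H$ we have $\log b_z(\zeta,\zeta)=O(a/\sqrt k)$. This is $o(\log\frac nk)$ because $R/a\to\infty$, so eventually $\tau_z\zeta\in\cB_{\epsilon/2}$. For $w\in\cB_{\epsilon/2}$, put $x=n\sigma(w)/k\ge(n/k)^{\epsilon/2}$. Chebyshev's inequality gives
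\[
1-q(w)\le\frac{\alpha x}{k(x-1)^2}\le\frac\alpha{k\log^2x}\le\frac{4a^2}{\epsilon^2R^2}\to0 .
\]

Extending the sum in \eqref{E:kernel} to infinity adds a positive semidefinite kernel with diagonal $\frac{1-q}{\pi\ell^2}$. Hence, locally uniformly on $H\times H$, the kernel of $X_z$ is
\[
\frac{(b_z(\zeta,\zeta)b_z(\xi,\xi))^{(k-1)/2}}{\pi\, b_z(\zeta,\xi)^{k+1}}+o(1).
\]
For $\kappa<\infty$ this converges to the kernel of $X$. For $\kappa=\infty$ we have
\[
-k\log b_z(\zeta,\xi)=P(\zeta)+\overline{P(\xi)}+\zeta\bar\xi+o(1),\qquad P(\zeta)=\sqrt k|z|\zeta+\tfrac12|z|^2\zeta^2 .
\]
The kernel therefore converges after removal of the factor $e^{i\im P(\zeta)-i\im P(\xi)}$, which does not affect the process. Locally uniform convergence of the kernels implies convergence in distribution.
\end{proof}

We record the symmetries of $X$. For $p\in H$ let $T_p\zeta=p+h(p)\zeta$. These maps form a group acting on $H$, with $T_pT_\zeta=T_{T_p\zeta}$ and $h(T_p\zeta)=h(p)h(\zeta)$. Let $\iota\zeta=\bar\zeta$ if $\kappa<\infty$, and $\iota\zeta=-\zeta$ if $\kappa=\infty$. The form of the kernel shows that the law of $X$ is invariant under $\iota$ and every $T_p$. If $e\ne0$ and $h(e)=1$, then $T_e$ is a translation and $\iota e=-e$. The kernel tends to zero as its arguments separate in the direction $e$, so $X$ is mixing under $T_e$ (as in \cite{Sos}).

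Next we construct the field of $X$. Let $\Gamma(\zeta,\xi)$ be the gradient in $\zeta$ of $\frac1{2\pi}\log\frac{|1-(\zeta+\bar\xi)/\sqrt\kappa|}{|\zeta-\xi|}$, where the numerator is $1$ if $\kappa=\infty$. Choose cutoffs $\chi_j\in C_c^\infty(H)$, equal to $1$ on any given compact set for large $j$, such that
\begin{equation}\label{E:cutoff}
\int_H\big|\nabla_\xi\big[(1-\chi_j(\xi))\Gamma(\zeta,\xi)\big]\big|^2d\xi\to0\qquad\text{locally uniformly in }\zeta .
\end{equation}
It is enough to cut off on $j\le|\xi|\le2j$ and, for $\kappa<\infty$, on $\frac1j\le h(\xi)\le\frac2j$. Indeed, $\Gamma$ obeys the bounds \eqref{E:green}, and for $\kappa<\infty$ also $|\Gamma(\zeta,\xi)|\le\sqrt\kappa\,h(\xi)/|\zeta-\xi|^2$.

The Dirichlet integral is invariant under similarities. By Lemma \ref{L:local}, the bound of Lemma \ref{L:H1} therefore holds for $X$ and test functions in $C_c^\infty(H)$. It follows that $\cF_j(\zeta)=X^\circ(\chi_j\Gamma(\zeta,\cdot))$ converges in $L^1(\P)$, locally uniformly in $\zeta$. The limit $\cF(\zeta)$ does not depend on the choice of cutoffs satisfying \eqref{E:cutoff}, so it inherits the symmetries of $\Gamma$. Writing $\cF(0)=\Phi(X)$, we thus have $\E|\Phi|<\infty$ and, almost surely,
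\begin{equation}\label{E:cov}
\cF(p)=h(p)^{-1}\Phi(T_p^{-1}X),\qquad\Phi(\iota X)=\iota\Phi(X).
\end{equation}
If $f$ is Lipschitz with compact support in $H$, Green's formula gives $\int\nabla f\cdot\cF_j=X^\circ(\chi_jf)$. Hence almost surely, for all such $f$,
\begin{equation}\label{E:flux}
\int\nabla f\cdot\cF=X^\circ(f).
\end{equation}

\begin{lemma}\label{L:cells}
In the setting of Lemma \ref{L:local}, let $D$ be an open rectangle with closure in $H$. Then
\[
\frac{\E\cD(\tau_zD,\Xi-\nu)}{\ell(z)}\to\E\cD(D,X^\circ),\qquad\frac{\E\cN(\tau_zD,\cE)}{\ell(z)}\to\E\cN(D,\cF).
\]
\end{lemma}

\begin{proof}
The number of points of $X_z$ in a compact subset of $H$ has bounded mean, and its variance is at most its mean. This gives uniform integrability in both limits below.

The first quotient equals $\E\cD(D,X_z-\tau_z^{-1}\nu)$, and the density of $\tau_z^{-1}\nu$ tends to $\frac1{\pi h^2}$ uniformly on $D$. The functional $\cD(D,\cdot)$ is a supremum over a uniformly compact family of test functions, so it is continuous under vague convergence of the configuration. The first claim follows.

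Let $\Gamma_z(\zeta,\xi)=\nabla_\zeta[g(\tau_z\zeta,\tau_z\xi)]$. The second quotient equals $\E\cN(D,\cF^z)$, where $\cF^z(\zeta)=X_z^\circ(\Gamma_z(\zeta,\cdot))$. By \eqref{E:bz}, $\Gamma_z-\Gamma$ tends to zero together with its derivatives, locally uniformly on $H\times H$. Put $\cF_j^z(\zeta)=X^\circ_z(\chi_j\Gamma_z(\zeta,\cdot))$, with $j$ so large that $\chi_j=1$ near $\overline D$. The map $\xi\mapsto\chi_j(\xi)\Gamma(\cdot,\xi)\in L^1(D)$ is continuous with compact support, so $\cF^z_j\to\cF_j$ in distribution in $L^1(D)$. Since $\cN(D,\cdot)$ is $1$-Lipschitz on $L^1(D)$, we get $\E\cN(D,\cF_j^z)\to\E\cN(D,\cF_j)$.

By Lemma \ref{L:H1}, for $\zeta\in D$,
\[
\E|\cF^z(\zeta)-\cF^z_j(\zeta)|^2\le C\int_{\tau_z^{-1}\D}\big|\nabla_\xi\big[(1-\chi_j(\xi))\Gamma_z(\zeta,\xi)\big]\big|^2d\xi .
\]
For fixed $j$, the integrand is $O((1+|\xi|)^{-4})$ by \eqref{E:green}, uniformly in $\zeta \in D$ and along the sequence. The indicator of $\tau_z^{-1}\D=\{\xi:b_z(\xi,\xi)>0\}$ tends to that of $H$ almost everywhere. So the integral converges boundedly to the one in \eqref{E:cutoff}. Letting $j\to\infty$ completes the proof.
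\end{proof}

On $H$ we use the coordinates $(s,y)$, where $p=x+iy$ and $s=\int_0^xdu/h(u)$, and the measure $d\vol=ds\,dy=dp/h(p)$. Let $D_L$ be the rectangle $\{0<s<L,\ 0<y<L\}$, so that $\vol(D_L)=L^2$. For fixed $\zeta$, the map $p\mapsto T_p\zeta$ adds $s(\zeta)$ to $s$ and $h(p)\im\zeta$ to $y$. It therefore preserves $\vol$. Since $h\le1$ on $D_L$,
\begin{equation}\label{E:folner}
\vol\big(D_L\,\triangle\,\{T_p\zeta:p\in D_L\}\big)=O(L)\qquad\text{locally uniformly in }\zeta .
\end{equation}
To compare $\cN$ and $\cD$ we average near-optimizers over the group. Huesmann and Sturm \cite{HS} do this for couplings; here we do it for test functions, and then use the symmetry $\iota$ to remove their mean slope.

\begin{lemma}\label{L:equal}
For each $\kappa\in\N\cup\{\infty\}$, the following limits exist and are equal:
\begin{equation}\label{E:gamma}
\gamma_\kappa:=\lim_{L\to\infty}\frac\pi{L^2}\E\cD(D_L,X^\circ)=\lim_{L\to\infty}\frac\pi{L^2}\E\cN(D_L,\cF).
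\end{equation}
\end{lemma}

\begin{proof}
By \eqref{E:flux}, $\cD(D_L,X^\circ)\le\cN(D_L,\cF)$. Let $\gamma=\limsup L^{-2}\E\cN(D_L,\cF)$, which is at most $\E|\Phi|$. We must show that $\liminf L^{-2}\E\cD(D_L,X^\circ)\ge\gamma$.

Choose $f_L(\,\cdot\,;X)$ measurably from a countable dense subset of $\Lip$, so that it comes within $1$ of the supremum defining $\cN(D_L,\cF)$. Set
\[
v_L(X)=\frac1{L^2}\int_{D_L}\nabla f_L(p;T_pX)\,d\vol(p).
\]
Then $|v_L|\le1$. By invariance and \eqref{E:cov}, $\E[v_L\cdot\Phi]=L^{-2}\E\int_{D_L}\nabla f_L\cdot\cF$. Along a subsequence, $v_L$ therefore has a weak-$*$ limit $v$ in $L^\infty$ with $|v|\le1$ and $\E[v\cdot\Phi]=\gamma$.

The substitution $p=T_u\zeta$ and \eqref{E:folner} give
\[
v_L(T_\zeta^{-1}X)=\frac1{L^2}\int_{D_L}(\nabla f_L)(T_u\zeta;T_uX)\,d\vol(u)+O(1/L).
\]
As a function of $\zeta$, the integral is a gradient. Testing against a countable dense family of smooth, compactly supported, divergence-free fields and passing to the limit, we find that $\zeta\mapsto v(T_\zeta^{-1}X)$ is almost surely curl-free. Since $\iota T_p\iota=T_{\iota p}$, and by \eqref{E:cov}, all these properties survive when $v(X)$ is replaced by $\frac12(v(X)+\iota v(\iota X))$. So we may also assume that $\iota\E v=\E v$.

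Thus $v(T_\zeta^{-1}X)=\nabla\varphi(\zeta;X)$ for a $1$-Lipschitz function $\varphi$ on $\overline H$ with $\varphi(0)=0$. Comparing gradients shows that $\E\varphi(\zeta)=\zeta\cdot\E v$ and that, for each $p$, almost surely
\begin{equation}\label{E:cocycle}
\varphi(T_p\zeta;X)-\varphi(p;X)=h(p)\,\varphi(\zeta;T_p^{-1}X).
\end{equation}
If $h(e)=1$, then $\iota e=-e$ and so $\E\varphi(e)=0$. By \eqref{E:cocycle} and the ergodic theorem, $\varphi(te)/t\to0$ almost surely as $t\to\infty$.

If $\kappa=\infty$, this holds for every $e$, and equicontinuity gives $\sup_{D_L}|\varphi|=o(L)$ almost surely.

If $\kappa<\infty$, it holds for $e=\pm i$. The maps $T_p$ with $p$ real are the dilations about the boundary point $e_0=\sqrt\kappa/2$. By \eqref{E:cocycle}, the law of $(\varphi(e_0\pm it)-\varphi(e_0))/t$ does not depend on $t>0$. This quotient tends to $0$ as $t\to\infty$, so it vanishes almost surely. Thus $\varphi$ is constant on $\partial H$. We subtract this constant, after which $|\varphi|\le\dist(\cdot,\partial H)=e_0h$.

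Fix $\delta\in(0,1)$, and let
\[
E_L=\{p\in D_L:(1-\delta)|\varphi(p)|\ge\dist(p,\partial D_L)\}.
\]
Then $\E\vol(E_L)=o(L^2)$. For $\kappa=\infty$ this follows from $\sup_{D_L}|\varphi|=o(L)$. For $\kappa<\infty$, a point of $E_L$ has $h\ge\frac12$, or $h\le\delta^{-1}\inf_{D_L}h$, or $\min\{y,L-y\}\le e_0$, and these conditions define sets of volume $O(L)$.

Let $\varphi_L\in\Lip$ be $(1-\delta)\varphi$ truncated at the levels $\pm\dist(\cdot,\C\setminus D_L)$ and extended by zero. It vanishes off $D_L$ and equals $(1-\delta)\varphi$ on $D_L\setminus E_L$. By \eqref{E:flux} and \eqref{E:cov},
\[
\E\cD(D_L,X^\circ)\ge\E\int_{D_L}\nabla\varphi_L\cdot\cF\ge(1-\delta)\gamma L^2-2\,\E\int_{E_L}|\cF| .
\]
For any $M$, the last expectation is at most $M\,\E\vol(E_L)+L^2\,\E[|\Phi|;|\Phi|>M]$, so it is $o(L^2)$. Letting $L\to\infty$ and then $\delta\to0$ proves the lemma.
\end{proof}

It remains to assemble the rectangles and apply the Borel--Cantelli lemma.

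\begin{proof}[Proof of Theorem \ref{T:limit}]
Consider a sequence of pairs $(m,n)$ with $m\to\infty$ and $k\to\kappa$. Fix $\epsilon$ and $L$. Lemmas \ref{L:local} and \ref{L:cells} hold for every choice of points $z\in\cB_\epsilon$, so they hold uniformly on $\cB_\epsilon$.

Write $D_L=(0,x_L)\times(0,L)$ in Cartesian coordinates. Let $r_0$ be the inner radius of $\cB_\epsilon$, and define $r_{j+1}=|\tau_{r_j}(x_L+iL)|$ for as long as $r_j\in\cB_\epsilon$. For large $m$, the annuli $\{r_j\le|w|<r_{j+1}\}$ cover $\cB_\epsilon$ and lie in $\cB_{\epsilon/2}$. The rectangle $\tau_{r_j}D_L$ lies in a sector of the $j$th annulus of angle $L\ell(r_j)/r_j$. That annulus therefore contains $\lfloor2\pi r_j/(L\ell(r_j))\rfloor$ disjoint rotated copies of it. Since $\ell(r_j)/r_j\to0$, these fill all but a fraction $o(1)$ of its area. The same is true for the measure $dw/\ell(w)$, because $\ell$ varies by a bounded factor on the annulus.

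We have thus found a finite set $Z\subset\cB_\epsilon$ such that the rectangles $\tau_zD_L$, $z\in Z$, are disjoint subsets of $B_a$, and the integral of $\ell^{-1}$ over the rest of $B_a$ is at most $(2\epsilon+o(1))\pi R$. By Lemma \ref{L:local}, $\int_{\tau_zD_L}\ell^{-1}=(1+o(1))L^2\ell(z)$. Hence
\begin{equation}\label{E:tiles}
(1-2\epsilon-o(1))\pi R\le L^2\sum_{z\in Z}\ell(z)\le(1+o(1))\pi R .
\end{equation}

Lemma \ref{L:field} and the subadditivity of $\cN$ give
\[
\E Y_W\le\sum_{z\in Z}\E\cN(\tau_zD_L,\cE)+(C\epsilon+o(1))R .
\]
In the other direction, choose for each $z\in Z$ a function in $\Lip$ vanishing off $\tau_zD_L$. The sum of these functions is in $\Lip$ and is bounded by $L\max_Z\ell=o(a)$. So for large $m$,
\[
\E Y_{BL}\ge\sum_{z\in Z}\E\cD(\tau_zD_L,\Xi-\nu).
\]
Lemma \ref{L:cells} and \eqref{E:tiles} now yield
\[
(1-2\epsilon)\frac\pi{L^2}\E\cD(D_L,X^\circ)\le\liminf\frac{\E Y_{BL}}R\le\limsup\frac{\E Y_W}R\le\frac\pi{L^2}\E\cN(D_L,\cF)+C\epsilon .
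\]
Let $\epsilon\to0$ and $L\to\infty$. By Lemma \ref{L:equal}, $\E d_{n,m}/\rho_{n,m}\to\gamma_\kappa$ for both metrics. Theorem \ref{T:main}(a) shows that $\frac3{16}\le\gamma_\kappa\le C$.

For each finite $k$, choose $m\ge k$ so that $\E d_{m+k,m}/\rho_{m+k,m}$ is within $\frac1k$ of $\gamma_k$. Applying the case $\kappa=\infty$ to this sequence shows that $\gamma_k\to\gamma_\infty$. Every sequence of values of $k$ has a subsequence converging in $\N\cup\{\infty\}$, so \eqref{E:limit} follows.

Finally, $m\rho_{n,m}=R/a$. For every $\delta>0$, Theorem \ref{T:main}(b) and \eqref{E:elem} give
\[
\P\Big[\max_{m_n\le m<n}\frac{|d_{n,m}-\E d_{n,m}|}{\rho_{n,m}}\ge\delta\Big]\le2n\exp\big\{-c\delta^2\min(m_n,\log^2n)\big\}.
\]
The right side is summable in $n$ because $m_n/\log n\to\infty$. The Borel--Cantelli lemma and \eqref{E:limit} give the almost sure statement.
\end{proof}

\begin{thebibliography}{99}

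\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 2019.

\bibitem{BB} F. Barthe and C. Bordenave. Combinatorial optimization over two random point sets. In \emph{S\'eminaire de Probabilit\'es XLV}, Springer, 2013.

\bibitem{Ber} R. J. Berman. Sharp deviation inequalities for the 2D Coulomb gas and Quantum Hall states, I. arXiv:1906.08529.

\bibitem{Bern} B. Berndtsson. Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. \emph{Math. Ann.} 312, 1998.

\bibitem{Blo} Z. B\l ocki. The Bergman metric and the pluricomplex Green function. \emph{Trans. Amer. Math. Soc.} 357, 2005.

\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.

\bibitem{BDG} R. Butez, S. Dallaporta and D. Garc\'ia-Zelada. On the Wasserstein distance between a hyperuniform point process and its mean. arXiv:2404.09549.

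\bibitem{Cha} D. Chafa\"i. An optimal Poincar\'e inequality for the complex Ginibre log-gas. arXiv:2608.19358.

\bibitem{CHM} D. Chafa\"i, A. Hardy and M. Ma\"ida. Concentration for Coulomb gases and Coulomb transport inequalities. \emph{J. Funct. Anal.} 275, 2018.

\bibitem{Dem} J.-P. Demailly. Estimations $L^2$ pour l'op\'erateur $\bar\partial$ d'un fibr\'e vectoriel holomorphe semi-positif au-dessus d'une vari\'et\'e k\"ahl\'erienne compl\`ete. \emph{Ann. Sci. \'Ecole Norm. Sup.} 15, 1982.

\bibitem{GA} P. Garc\'ia Arias. Quantitative equidistribution of eigenvalues of random normal matrices in the Wasserstein distance. arXiv:2603.18313.

\bibitem{Hor} L. H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.} 113, 1965.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. Amer. Math. Soc., 2009.

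\bibitem{HS} M. Huesmann and K.-T. Sturm. Optimal transport from Lebesgue to Poisson. \emph{Ann. Probab.} 41, 2013.

\bibitem{HW} M. Huesmann and A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

\bibitem{Jal} J. Jalowy. The Wasserstein distance to the circular law. arXiv:2111.03595.

\bibitem{Kri} M. Krishnapur. From random matrices to random analytic functions. \emph{Ann. Probab.} 37, 2009.

\bibitem{LY} R. Lachi\`eze-Rey and D. Yogeshwaran. Hyperuniformity and optimal transport of point processes. arXiv:2402.13705.

\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.

\bibitem{MM} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.

\bibitem{MS1} E. Meckes and K. Stewart. On the eigenvalues of truncations of random unitary matrices. arXiv:1811.08340.

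\bibitem{MS2} E. Meckes and K. Stewart. Eigenvalue rigidity for truncations of random unitary matrices. arXiv:1905.02233.

\bibitem{PG} D. Padilla-Garza. Concentration inequality around the thermal equilibrium measure of Coulomb gases. arXiv:2010.00194.

\bibitem{PR} D. Petz and J. R\'effy. Large deviation for the empirical eigenvalue density of truncated Haar unitary matrices. \emph{Probab. Theory Related Fields} 133, 2005.

\bibitem{Pro} M. Prod'homme. \emph{Contributions au probl\`eme du transport optimal et \`a sa r\'egularit\'e}. PhD thesis, Toulouse, 2021.

\bibitem{RV} B. Rider and B. Vir\'ag. Complex determinantal processes and $H^1$ noise. \emph{Electron. J. Probab.} 12, 2007.

\bibitem{Sos} A. Soshnikov. Determinantal random point fields. \emph{Russian Math. Surveys} 55, 2000.

\bibitem{Suz} K. Suzuki. Spectral gap for unlabelled Ginibre interacting Brownian motion. arXiv:2608.17437.

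\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers. Truncations of random unitary matrices. \emph{J. Phys. A} 33, 2000.

\end{thebibliography}

\end{document}
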